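# Non-Parametric Contextual Brokerage: Tight Regret on Every Sequence of Contexts

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider a broker who repeatedly quotes a price to two traders whose valuations are centered at an unknown Lipschitz function of an observed context. Bachoc, Cesari and Colomboni found how the regret grows with the horizon on the worst sequence of contexts in $[0,1)^d$. We determine the optimal regret on *every* sequence of contexts, in every metric space, under both full and limited feedback. Simple online algorithms attain it, and the lower bounds hold even for brokers who know the sequence in advance. The upper and lower bounds match within a factor $O(D^2)$, where $D$ is the doubling dimension of the contexts. In the worst case they match within universal constants. This gives the optimal joint dependence on the horizon, dimension, Lipschitz constant and density bound, and shows that atomless valuations suffice for learning. On the cube, the optimal rates can be attained without knowing the density bound.

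## 1 INTRODUCTION

In an over-the-counter market, a broker quotes a price to two traders, either of whom may end up buying or selling. The quote is based on a context describing the asset and the market. It is judged by the gain from trade that it generates.

Bachoc, Cesari and Colomboni (2025a) analyzed the repeated version of this problem when the market value is a Lipschitz function of a context in $[0,1)^d$. They showed that the minimax regret is of order $T^{d/(d+2)}$ if valuations are revealed after each round. If only the decisions to buy or sell are revealed, it is of order $T^{(d+2)/(d+4)}$.

These rates describe contexts that sweep a regular grid. They do not identify the best possible regret when, for example, a few kinds of assets are traded constantly and many others rarely. We identify it for each individual sequence of contexts, under both kinds of feedback.

### 1.1 Formal setting

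The broker knows a metric space $(\mathcal X,\rho)$. The contexts form a deterministic sequence $\mathbf x=(x_1,\dots,x_T)$ in $\mathcal X$.

> **Online Protocol.** In round $t$:
> 1. The context $x_t$ is shown, while the valuations $V_t,W_t\in[0,1]$ stay hidden.
> 2. The broker quotes $P_t\in[0,1]$ and earns $g(P_t,V_t,W_t)$, where $g(p,v,w)=|v-w|\,\mathbb I\{v\wedge w\le p\le v\vee w\}$.
> 3. Under *full feedback*, the broker sees $V_t$ and $W_t$. Under *limited feedback*, the broker sees only $\tilde V_t=\mathbb I\{P_t\le V_t\}$ and $\tilde W_t=\mathbb I\{P_t\le W_t\}$.

Fix $M\in[2,\infty]$. An instance for $\mathbf x$ must satisfy two conditions.

1. The valuations are independent and atomless. If $M<\infty$, they have densities bounded by $M$.
2. $V_t$ and $W_t$ have the same mean $\mu_t$, and $|\mu_t-\mu_s|\le\rho(x_t,x_s)$ for all $s,t$.

The regret of a possibly randomized algorithm on $\mathbf x$ is
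$$R_T(\mathbf x)=\sup_{\text{instances for }\mathbf x}\ \sum_{t=1}^T\Big(\max_{p\in[0,1]}\mathbb E\,g(p,V_t,W_t)-\mathbb E\,g(P_t,V_t,W_t)\Big).$$
Let $R^{\rm full}(\mathbf x)$ and $R^{\rm lim}(\mathbf x)$ be its infimum over all algorithms with the corresponding feedback, **including those that know $\mathbf x$ and $M$ in advance**. The symbols $\lesssim,\gtrsim,\asymp$ hide only universal constants.

**Discussion on modeling assumptions.** The model of Bachoc et al. (2025a) is the case $\mathcal X=[0,1)^d$, $\rho(y,y')=\|y-y'\|_\infty$, $M<\infty$, and their regret is $\sup_{\mathbf x}R_T(\mathbf x)$. A Lipschitz constant or a Hölder exponent $\beta\le1$ can be absorbed into $\rho$.

**Discussion on complexity measures.** A pricing error of size $r$ will cost about
$$\ell(r)=\min\{Mr^2,r\},$$
with $\ell(r)=r$ if $M=\infty$. Let $X=\{x_1,\dots,x_T\}$, and let $B(y,r)$ be the closed ball in $X$. For a set $A$, let $n(A)=\#\{t\le T:x_t\in A\}$, and write $n(y,r)=n(B(y,r))$. For $t\le T$ and $y\in X$, define
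$$r_t=\min\big\{r>0: r^2\,\#\{s\le t:\rho(x_s,x_t)\le r\}\ge1\big\},\qquad u(y)=\min\big\{r>0:r^2\ell(r)\,n(y,r)\ge1\big\}.$$
Both lie in $(0,1]$. The radius $r_t$ balances bias against variance. At radius $u(y)$, the cost $r^{-2}$ of learning to accuracy $r$ is matched by the cost $\ell(r)n(y,r)$ of not learning. Our two complexity measures are
$$\Phi(\mathbf x)=\sum_{t=1}^T\ell(r_t),\qquad\Psi(\mathbf x)=\sum_{t=1}^T\ell(u(x_t)).$$

Finally, $D$ is the least positive integer such that every subset of $X$ splits into at most $2^D$ sets of at most half its diameter. Always $D\le1+\log_2T$, and in the model of Bachoc et al. (2025a), $D\le d$.

### 1.2 Our contributions

1. For every $\mathbf x$ and $M$, we prove (Theorems 1 and 2)
$$\Phi(\mathbf x)/D^2\lesssim R^{\rm full}(\mathbf x)\lesssim\Phi(\mathbf x).$$
The upper bound is attained by an algorithm that knows only $\rho$.

2. For every $\mathbf x$ and $M$, we prove (Theorems 3 and 4)
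$$\Psi(\mathbf x)/D^2\lesssim R^{\rm lim}(\mathbf x)\lesssim\Psi(\mathbf x).$$
The upper bound is attained by an algorithm that knows only $\rho$ and $M$. Thus, in fixed dimension, knowing all future contexts saves at most a constant factor under either feedback.

3. On every metric space, both algorithms are worst-case optimal within universal constants (Theorem 5). Bachoc et al. (2025a) prove lower bounds at $M=2$ and the upper bounds in the middle column below. In their model we obtain the right column.

   | Feedback | Previous upper bound | Minimax regret, for all $T,d$ and $M\in[2,\infty]$ |
   |---|---|---|
   | Full | $14\cdot2^dM\,T^{\frac d{d+2}}$ | $\asymp\min\{MT^{\frac d{d+2}},\,T^{\frac{d+1}{d+2}}\}$ |
   | Limited | $223\cdot2^dM\,T^{\frac{d+2}{d+4}}$ | $\asymp\min\{(MT)^{\frac{d+2}{d+4}},\,T^{\frac{d+2}{d+3}}\}$ |

4. On the cube, a limited-feedback algorithm that does not know $M$ attains the minimax rate for all $M$ at once. It also has regret $O(d^2\Psi(\mathbf x))$ on every sequence (Theorem 6).

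5. The factor $D^2$ in the two lower bounds cannot be reduced (Theorem 7).

### 1.3 Related work

The study of bilateral trade goes back to Myerson and Satterthwaite (1983), and its regret analysis to Cesa-Bianchi et al. (2021). Bolić et al. (2024) introduced online brokerage and found the non-contextual rates $M\log T$ and $\sqrt{MT}$. Bachoc et al. (2025b) treated linear market values. Both brokerage papers prove impossibility results for valuations without bounded densities. Those constructions use atoms, so they are consistent with our results for $M=\infty$.

The closest work is Bachoc et al. (2025a), whose four regret theorems we strengthen. Zhao (2026) extends the full-feedback problem to heavy tails and unknown smoothness, with i.i.d. contexts and rates tight in $T$ up to logarithms. Coccia et al. (2026) study a different non-parametric model, with fixed buyer and seller roles and one-bit feedback. The optimality results in these papers are worst-case statements.

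In regression, locally chosen radii such as $r_t$ are well known. They appear in Kpotufe (2011) and as the spread function of Schmidt-Hieber and Zamolodtchikov (2024), who prove optimality in a weighted supremum norm for one-dimensional i.i.d. designs. Kpotufe and Orabona (2013) and Kuzborskij and Cesa-Bianchi (2020) give online upper bounds that adapt to the inputs. Under full feedback, our main novelty is therefore the lower bound.

Limited feedback resembles regression with costly labels. For finitely many unrelated input types and absolute loss, Cai and Kandasamy (2023) obtain bounds that depend on the arrival counts and match up to logarithms. For continuous inputs, they give only worst-case upper bounds.

### 1.4 Techniques and challenges

It is easy to make one given round hard. The difficulty is to make enough rounds hard with a single Lipschitz function when the contexts are irregular. We carve the contexts into separated clusters of varying size by region growing (Awerbuch, 1985; see Gupta et al., 2003, for doubling spaces). We then apply Assouad's method (Tsybakov, 2009). As in Bolić et al. (2024) and Bachoc et al. (2025a), the hard distributions hide their information at unprofitable prices.

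Under full feedback, one scale per location is not enough, because the broker pays again at every scale. Adding bumps at all scales would violate the Lipschitz condition. Nested flat-topped bumps avoid this, as in the ball trees of Kleinberg et al. (2019), but here we cannot choose where the contexts lie. We show that every frequently visited region either ends, branches, or is surrounded by an annulus that the finer regions avoid. Bumps of the last kind are compatible, and they account for all the remaining regret.

For limited feedback, we view exploration as facility location. Our random exploration rule follows Meyerson (2001). The radius $u$ adapts the radius of Mettu and Plaxton (2003), whose sum was related to the optimal cost by Bădoiu et al. (2005). When $M$ is unknown, we combine the exploit–explore–bisect cycle of Bachoc et al. (2025a) with a rent-or-buy rule (Karlin et al., 1988). The rent is not observed, so we estimate it by perturbing the price.

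## 2 FULL FEEDBACK

### 2.1 NeAve and regret upper bound

Given a set $S$ of past rounds with labels $Y_s\in[0,1]$, let $S(y,r)=\{s\in S:\rho(x_s,y)\le r\}$, and define
$$r(y,S)=\min\{r>0:r^2(1+|S(y,r)|)\ge1\},\qquad m(y,S)=\frac{\frac12+\sum_{s\in S(y,r(y,S))}Y_s}{1+|S(y,r(y,S))|}.$$
Note that $r(x_t,[t-1])=r_t$.

> **Algorithm 1: NeAve (Neighbor average).** In round $t$, post $m(x_t,[t-1])$ and record $Y_t=(V_t+W_t)/2$.

**Theorem 1.** *For every $\mathbf x$ and $M\in[2,\infty]$, NeAve satisfies $R_T(\mathbf x)\le7\,\Phi(\mathbf x)$.*

Appendix A contains the proof.

*Proof sketch.* The best price is $\mu_t$, and missing it by $r$ costs at most $2\ell(r)$. The bias and the standard deviation of the posted price are both $O(r_t)$. ∎

### 2.2 Regret lower bound: NeAve is optimal on every sequence

**Theorem 2.** *For every $\mathbf x$ and $M\in[2,\infty]$, $R^{\rm full}(\mathbf x)\gtrsim\Phi(\mathbf x)/D^2$.*

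Appendix B contains the proof.

*Proof sketch.* Disjoint bumps force the part of $\Phi$ that comes from the finest scale reached at each location. Nested bumps force the rest. Only the first construction loses a factor depending on $D$. ∎

## 3 LIMITED FEEDBACK

### 3.1 CoinEx and regret upper bound

If $P_t$ is uniform on $[0,1]$, then $\tilde V_t$ and $\tilde W_t$ have mean $\mu_t$, but the round may cost constant regret. Our algorithm buys such a sample with probability equal to the anticipated cost of its current estimate.

> **Algorithm 2: CoinEx (Explore on a coin toss).** Start with $S=\emptyset$. In round $t$:
> 1. Compute $\hat r_t=r(x_t,S)$.
> 2. With probability $\ell(\hat r_t)$, post a uniform price, record $Y_t=(\tilde V_t+\tilde W_t)/2$, and add $t$ to $S$.
> 3. Otherwise, post $m(x_t,S)$.

**Theorem 3.** *For every $\mathbf x$ and $M\in[2,\infty]$, CoinEx satisfies $R_T(\mathbf x)\le1160\,\Psi(\mathbf x)$.*

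Appendix C contains the proof.

*Proof sketch.* After $R^{-2}$ explorations in a set $G$ of diameter $R$, every later radius in $G$ is at most $R$. So $G$ costs $O(R^{-2}+n(G)\ell(R))$. A greedy partition of $X$ has total cost $O(\Psi)$. ∎

### 3.2 Regret lower bound: CoinEx is optimal on every sequence

**Theorem 4.** *For every $\mathbf x$ and $M\in[2,\infty]$, $R^{\rm lim}(\mathbf x)\gtrsim\Psi(\mathbf x)/D^2$.*

Appendix D contains the proof.

*Proof sketch.* We place bumps of height about $u/D$, with random signs, on clusters of radius below $u/2$. Each cluster is visited too rarely to repay the exploration that would reveal its sign. ∎

## 4 WORST-CASE RATES, UNKNOWN DENSITY BOUND, AND DIMENSION

The proofs for this section are in Appendix E. We first show that the factor $D^2$ disappears in the worst case.

**Theorem 5.** *Let $T\ge1$ and $M\in[2,\infty]$.*

*(i) On every metric space, NeAve satisfies $\sup_{\mathbf x}R_T(\mathbf x)\asymp\sup_{\mathbf x}R^{\rm full}(\mathbf x)$, and CoinEx satisfies $\sup_{\mathbf x}R_T(\mathbf x)\asymp\sup_{\mathbf x}R^{\rm lim}(\mathbf x)$.*

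*(ii) Let $\mathcal X=[0,1)^d$ and $\rho(y,y')=L\|y-y'\|_\infty^\beta$, with $L\ge1$ and $0<\beta\le1$. With $q=d/\beta$,*
$$\sup_{\mathbf x}R^{\rm full}(\mathbf x)\asymp\min\Big\{T,\ L^{\frac q{q+2}}T^{\frac{q+1}{q+2}},\ ML^{\frac{2q}{q+2}}T^{\frac q{q+2}}\Big\},$$
$$\sup_{\mathbf x}R^{\rm lim}(\mathbf x)\asymp\min\Big\{T,\ L^{\frac q{q+3}}T^{\frac{q+2}{q+3}},\ L^{\frac{2q}{q+4}}(MT)^{\frac{q+2}{q+4}}\Big\}.$$

CoinEx uses $M$ to set its exploration probability. We next remove this input for $\mathcal X=[0,1)^d$ and $\rho(y,y')=L\|y-y'\|_\infty$, with $L\ge1$.

Draw $\zeta$ uniformly from $[0,1)^d$. A *cell* $Q$ of level $k\ge0$ is a nonempty preimage, under $y\mapsto Ly+\zeta$, of a half-open dyadic cube of side $h_Q=2^{-k}$. Each cell has a counter $c_Q$, initially $0$. Cells of level $0$ have the guess $m_Q=1/2$.

> **Algorithm 3: MeBis (Meter and bisect).** In round $t$, let $Q$ be the lowest-level cell containing $x_t$ that has not been retired, and let $h=h_Q$.
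> 1. If $c_Q<h^{-2}$, *exploit*. Independently draw a uniform sign $\eta_t$ and a variable $\Lambda_t$ with $\mathbb P(\Lambda_t\ge s)=s^{-3}$ for $s\ge1$. Let $\delta_t=\min\{h\Lambda_t,1\}$. Post $m_Q+\eta_t\delta_t$, clipped to $[0,1]$, and add $\eta_t\delta_t(1-\tilde V_t-\tilde W_t)$ to $c_Q$.
> 2. Otherwise, *explore*. Post a uniform price and record $(\tilde V_t+\tilde W_t)/2$. Once $Q$ has $h^{-2}$ records, retire it and give their average to its children as their guess.

**Theorem 6.** *For all $T$ and $M\in[2,\infty]$, MeBis satisfies $R_T(\mathbf x)\lesssim d^2\,\Psi(\mathbf x)$ for every $\mathbf x$, and $\sup_{\mathbf x}R_T(\mathbf x)\lesssim\sup_{\mathbf x}R^{\rm lim}(\mathbf x)$.*

Finally, the dependence on $D$ in Theorems 2 and 4 is sharp.

**Theorem 7.** *For $M=2$, there are metric spaces and sequences $\mathbf x$ with arbitrarily large $D$ such that*
$$R^{\rm full}(\mathbf x)\le R^{\rm lim}(\mathbf x)\lesssim\min\{\Phi(\mathbf x),\Psi(\mathbf x)\}/D^2.$$

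## 5 CONCLUSIONS AND FUTURE WORK

In fixed dimension, two explicit sums of local radii determine the optimal regret of non-parametric brokerage on every context sequence, up to constants. The worst-case rates follow with universal constants and extend to all atomless valuations.

Theorem 7 limits the accuracy of $\Phi$ and $\Psi$ in high dimension. It leaves open whether some other online algorithm is within a dimension-free factor of the optimum on every sequence. Unknown metrics and smoothness of order above one are also not covered here.

## A PROOF OF THEOREM 1

Write $\omega(r)=\ell(r)/r^2=\min\{M,1/r\}$, which is nonincreasing. We often use that $a\ell(r)\le\ell(ar)\le a^2\ell(r)$ for $a\ge1$, and that $r^2\le\ell(r)\le1$ for $r\le1$.

Let $\nu_t$ be the sum of the laws of $V_t$ and $W_t$, and let $\Delta_t(p)=\mathbb E[g(\mu_t,V_t,W_t)-g(p,V_t,W_t)]$. The next lemma is the atomless version of Lemma 2.1 of Bachoc et al. (2025b).

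**Lemma 1.** *For all $p\in[0,1]$,*
$$\Delta_t(p)=\int_{p\wedge\mu_t}^{p\vee\mu_t}|\lambda-\mu_t|\,d\nu_t(\lambda)\le2\ell(|p-\mu_t|).$$

*Proof.* Almost surely, $g(p,V_t,W_t)=(W_t-V_t)(\mathbb I\{V_t\le p\}-\mathbb I\{W_t\le p\})$. By independence, its mean is $\int_0^p(\mu_t-\lambda)\,d\nu_t(\lambda)$, which gives the identity. The bound holds because $\nu_t$ has mass $2$ and, if $M<\infty$, density at most $2M$. ∎

Hence $\mu_t$ is an optimal price. Since $P_t$ is independent of $(V_t,W_t)$, the regret on an instance equals $\sum_t\mathbb E\Delta_t(P_t)$. Also $\Delta_t\le1$.

**Lemma 2.** *(a) Let $S\subseteq[t-1]$ be fixed, and let the labels $Y_s$, $s\in S$, be independent with means $\mu_s$. Then $\mathbb E\Delta_t(m(x_t,S))\le7\ell(r(x_t,S))$.*

*(b) Let $S\subseteq[T]$, and let $A$ have diameter at most $R$, where $R>0$. At most $R^{-2}$ rounds $t\in S$ satisfy both $x_t\in A$ and $r(x_t,S\cap[t-1])>R$.*

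*Proof.* (a) Put $r=r(x_t,S)\le1$ and $N=|S(x_t,r)|$, so that $1/(1+N)\le r^2$. The estimate has bias at most $r+r^2/2$ and variance at most $r^2/4$. Its mean squared error is therefore at most $5r^2/2$. Now apply Lemma 1 and the inequality $\ell(a)\le\ell(r)(1+a^2/r^2)$.

(b) The $j$-th such round has at least $j-1$ earlier members of $S$ within distance $R$. Hence $R^2j<1$. ∎

Summing part (a) with $S=[t-1]$ proves Theorem 1. ∎

## B PROOF OF THEOREM 2

### B.1 From bumps to hard instances

For $\varphi:X\to[0,1]$, let $\|\varphi\|^2=\sum_t\varphi(x_t)^2$, and call $\{\varphi>0\}$ its support. A finite family $(\varphi_i)$ is *admissible with caps* $h_i\in(0,1]$ if, for all $y,y'\in X$:

- **(A1)** $\sum_i|\varphi_i(y)-\varphi_i(y')|\le6\rho(y,y')$;
- **(A2)** $\sum_j\varphi_j(y)\le h_i$ whenever $\varphi_i(y)>0$;
- **(A3)** $\sum_{i\in I}\varphi_i(y)^2\le2\max_{i\in I}\varphi_i(y)^2$ for every nonempty index set $I$.

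In particular, $1$-Lipschitz functions $\varphi_i\le h_i$ with disjoint supports are admissible.

**Lemma 3.** *Every admissible family satisfies*
$$R^{\rm full}(\mathbf x)\gtrsim\sum_i\omega(h_i)\min\{1,\|\varphi_i\|^2\}.$$
*If the supports are disjoint, then also*
$$R^{\rm lim}(\mathbf x)\gtrsim\sum_i\min\{h_i^{-2},\ \omega(h_i)\|\varphi_i\|^2\}.$$

*Proof.* Let $\kappa=2^{-8}$. For $b\in(0,1]$ with $b\ge1/M$, and for $|\theta|\le\kappa b$, define on $[0,1]$
$$f_{b,\theta}=\tfrac12+\tfrac1{2b}\mathbb I_{[\frac{1-b}2,\frac{1+b}2]}+64\theta\big(\mathbb I_{(\frac18,\frac14]}-\mathbb I_{[0,\frac18]}\big).$$
This is a density with values in $[1/4,M]$ and mean $\mu=1/2+\theta$. Bounding the Kullback–Leibler divergence by the $\chi^2$ divergence gives
$$\mathrm{KL}(f_{b,\theta}\,\|\,f_{b,\theta'})\le2^{12}(\theta-\theta')^2.\tag{1}$$
The density is at least $1/(2b)$ on $[\mu-\kappa b,\mu+\kappa b]$. So, if both traders have this density, Lemma 1 gives
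$$\Delta(p)\ge\frac{a^2}{2b}\ \text{ if }0\le a\le\min\{|p-\mu|,\kappa b\},\qquad\Delta(p)\ge\frac{(\mu-1/4)^2}4\ge\frac1{100}\ \text{ if }p\le\frac14.\tag{2}$$
For $p>1/4$, the law of the limited feedback does not depend on $\theta$.

Set $b_t=\max\{\sum_i\varphi_i(x_t),1/M\}$ if the sum is positive, and $b_t=1$ otherwise. By (A2), $1/b_t\ge\omega(h_i)$ whenever $\varphi_i(x_t)>0$. For a sign vector $\xi$, give both traders in round $t$ the density $f_{b_t,\theta_t}$, where $\theta_t=\kappa\sum_i\xi_i\varphi_i(x_t)$. By (A1), this is an instance for $\mathbf x$.

Fix an algorithm, and let $\xi'$ be $\xi$ with its $i$-th sign flipped. The two market values in round $t$ differ by $2\kappa\varphi_i(x_t)$. By (1), the divergence between the two laws of $(V_t,W_t)$ is at most $\varphi_i(x_t)^2/2$.

Suppose the two laws of $P_t$ have divergence at most $1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$. Every price is at distance at least $\kappa\varphi_i(x_t)$ from one of the two market values. So the probabilities of an error this large under $\xi$ and $\xi'$ sum to at least $1/2$. By (2),
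$$\mathbb E_\xi\Delta_t(P_t)+\mathbb E_{\xi'}\Delta_t(P_t)\ge\frac{\kappa^2\varphi_i(x_t)^2}{4b_t},\tag{3}$$
where each $\Delta_t$ refers to its own instance.

*Full feedback.* Inequality (3) applies to every $i$ in $I_t=\{i:\sum_{s<t}\varphi_i(x_s)^2\le1\}$. Average over uniform $\xi$, choose the best $i\in I_t$, and use (A3). The average regret in round $t$ is then at least
$$\frac{\kappa^2}{16}\sum_{i\in I_t}\omega(h_i)\varphi_i(x_t)^2.$$
The claim follows because $\sum_{t:\,i\in I_t}\varphi_i(x_t)^2\ge\min\{1,\|\varphi_i\|^2\}$.

*Limited feedback.* Let block $i$ consist of the rounds with $\varphi_i(x_t)>0$, and let $N_i$ count those with $P_t\le1/4$. By the chain rule and data processing, the divergence of the whole transcript under $\xi$ from that under $\xi'$ is at most $h_i^2\,\mathbb E_\xi N_i/2$.

If $\mathbb E_\xi N_i\ge h_i^{-2}$, block $i$ costs at least $h_i^{-2}/100$ under $\xi$, by (2). Otherwise, (3) applies throughout the block. In both cases, the costs of the block under $\xi$ and $\xi'$ sum to at least a constant times $\min\{h_i^{-2},\omega(h_i)\|\varphi_i\|^2\}$. Average over $\xi$ and sum over the disjoint blocks. ∎

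### B.2 One scale per location

**Lemma 4.** *Let $\psi:X\to(0,1]$ be $1$-Lipschitz. There are points $z_i\in X$, numbers $0<h_i\le\psi(z_i)/2$, and $1$-Lipschitz functions $0\le\varphi_i\le h_i$ with disjoint supports, such that $\varphi_i$ is supported in $B(z_i,\psi(z_i)/2)$ and*
$$\sum_i\omega(h_i)\|\varphi_i\|^2\ge\frac1{(64D)^2}\sum_t\ell(\psi(x_t)).$$

*Proof.* Split $X$ into layers $\{2^{-k-1}<\psi\le2^{-k}\}$, $k\ge0$. Keep either the even or the odd layers, whichever carry at least half of $\sum_t\ell(\psi(x_t))$. Since $\psi$ is $1$-Lipschitz, kept layers $k<k'$ are more than $2^{-k-2}$ apart.

In a kept layer $k$, put $\tau=2^{-k-3}$ and $h=\tau/(4D)$. Let $Y$ be the set of points of the layer not yet deleted, and repeat the following step until $Y$ is empty.

Choose $z\in Y$ maximizing $n(Y\cap B(z,\tau))$, and let $Y_j=Y\cap B(z,\tau+2jh)$ for $0\le j\le2D$. The set $Y_{2D}$ has diameter at most $4\tau$, so it splits into at most $4^D$ sets of diameter at most $\tau$. The choice of $z$ then gives $n(Y_{2D})\le4^Dn(Y_0)$. Hence $n(Y_{j+1})\le2n(Y_j)$ for some $j<2D$. Make $C=Y_j$ a cluster, attach to it $z$, $h$ and $\varphi=(h-\rho(\cdot,C))_+$, and delete $Y_{j+1}$.

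The clusters of the layer contain at least half of its rounds and are more than $2h$ apart. Together with the separation of the layers, this makes all supports disjoint. The support of $\varphi$ lies in $B(z,2\tau)$, and $2\tau<\psi(z)/2$. Finally, $\omega(h)\|\varphi\|^2\ge n(C)\ell(h)$, while $\ell(\psi)\le(32D)^2\ell(h)$ on the whole layer. Summing over clusters and kept layers proves the inequality. ∎

For $y\in X$, define
$$\bar r(y)=\min\{r>0:r^2n(y,r)\ge1\},\qquad\bar\Phi=\sum_t\ell(\bar r(x_t)).$$
Both $\bar r$ and $u$ are $1$-Lipschitz, because $n(y',r+\rho(y,y'))\ge n(y,r)$.

Apply Lemma 4 with $\psi=\bar r$. By minimality of $\bar r(z_i)$, we have $\|\varphi_i\|^2\le(\bar r(z_i)/2)^2\,n(z_i,\bar r(z_i)/2)<1$. Lemma 3 therefore gives
$$R^{\rm full}(\mathbf x)\gtrsim\bar\Phi/D^2.\tag{4}$$

### B.3 All remaining scales

Theorem 2 follows from (4) and the next lemma.

**Lemma 5.** $\Phi(\mathbf x)\lesssim\bar\Phi+R^{\rm full}(\mathbf x)$.

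*Proof.* For $k\ge0$, let $\delta_k=16^{-k}$, $\omega_k=\omega(\delta_k)$ and $A_k=\{y\in X:\bar r(y)\le\delta_k\}$. These sets decrease and are eventually empty. Every $y\in A_k$ has $n(y,\delta_k)\ge\delta_k^{-2}$. Let $Z_k$ be a largest subset of $A_k$ with pairwise distances above $4\delta_k$. Put $N_k=|Z_k|$ and $\Sigma=\sum_k\omega_kN_k$.

*Step 1: reduction to $\Sigma$.* Consider the rounds with $\delta_{k+1}<r_t\le\delta_k$. Those with $x_t\notin A_{k+2}$ satisfy $r_t\le2^8\bar r(x_t)$.

The set $A_{k+2}$ is covered by $N_{k+2}$ balls of diameter at most $8\delta_{k+2}\le\delta_{k+1}$. By Lemma 2(b), the other rounds contribute at most $N_{k+2}\delta_{k+1}^{-2}\ell(\delta_k)\le2^8\omega_{k+2}N_{k+2}$ to $\Phi$. Thus $\Phi\lesssim\bar\Phi+\Sigma$.

*Step 2: three kinds of points.* Call $z\in Z_k$ *terminal* if $B(z,\delta_k)$ misses $A_{k+1}$. Otherwise choose $y(z)$ in their intersection. In that case, call $z$ *branching* if some $y'(z)\in A_{k+1}$ satisfies
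$$4\delta_{k+1}<\rho(y(z),y'(z))\le8\delta_{k+1},$$
and *isolated* if no such point exists. Let $a_k,b_k,c_k$ count the terminal, branching and isolated points of $Z_k$.

The points $y(z)$ are more than $2\delta_k=32\delta_{k+1}$ apart. So the points $y(z)$ and $y'(z)$ together are more than $4\delta_{k+1}$ apart, and $N_{k+1}\ge2b_k+c_k$. Consequently,
$$N_k\le a_k+N_{k+1}\qquad\text{and}\qquad N_k\le a_k+\tfrac12N_{k+1}+\tfrac12c_k.$$
Let $K=\{k:\omega_{k+1}<2\omega_k\}$. Use the first inequality for $k\notin K$ and the second for $k\in K$. Multiplying by $\omega_k$ and summing gives
$$\Sigma\le2\sum_k\omega_ka_k+\sum_{k\in K}\omega_kc_k.\tag{5}$$

If $z\in Z_k$ is terminal, then $\delta_{k+1}<\bar r\le2\delta_k$ on $B(z,\delta_k)$. Hence
$$\omega_k\le n(z,\delta_k)\ell(\delta_k)\le2^8\sum_{t:\,x_t\in B(z,\delta_k)}\ell(\bar r(x_t)).$$
These balls are disjoint for each $k$, and the bounds on $\bar r$ allow a context to occur for at most two values of $k$. Therefore $\sum_k\omega_ka_k\le2^9\bar\Phi$.

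*Step 3: nested bumps.* It remains to bound the last sum in (5), so assume $K\ne\emptyset$. For $k\in K$ we have $\omega_{k+1}=M<2\cdot16^k$. Thus $M<\infty$ and $\delta_{k+1}<1/(8M)$.

For each $k\in K$ and each isolated $z\in Z_k$, define a bump of *height* $h=\delta_{k+1}$ by
$$\varphi=\min\{h,\ (7h-\rho(\cdot,y(z)))_+\}.$$
It is $1$-Lipschitz, and $\|\varphi\|^2\ge h^2n(y(z),h)\ge1$. Bumps of equal height have disjoint supports.

Let $y$ lie in the support of a bump of height smaller than $h$. The center of that bump belongs to $A_{k+1}$ and is within $h/2$ of $y$. Since $z$ is isolated, either $\rho(y,y(z))\le4.5h$ or $\rho(y,y(z))>7.5h$. Hence
$$\varphi\text{ is constant on }B(y,h/2),\text{ with value }0\text{ or }h.\tag{6}$$

We check that the family is admissible with all caps equal to $1/M$.

- For (A2), the sum of all bumps is at most $\frac{16}{15}\cdot\frac1{8M}$.
- For (A3), suppose at least two members of a subfamily are nonzero at $y$. By (6), the highest of them equals its height $h$. The squares of the others sum to at most $h^2/255$.
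- For (A1), let $h$ be the largest height of a bump that differs at $y$ and $y'$. If all lower bumps vanish at both points, the sum in (A1) is at most $2\rho(y,y')$. Otherwise, (6) forces $\rho(y,y')>h/2$, and the sum is at most $2\cdot\frac{16}{15}h\le6\rho(y,y')$.

Lemma 3 now gives $R^{\rm full}(\mathbf x)\gtrsim M\sum_{k\in K}c_k\ge\sum_{k\in K}\omega_kc_k$. ∎

## C PROOF OF THEOREM 3

Take any partition of $X$ into sets $G$, with positive numbers $R_G\ge\operatorname{diam}G$. We first show that CoinEx satisfies
$$R_T(\mathbf x)\le8\sum_G\big(R_G^{-2}+n(G)\ell(R_G)\big).\tag{7}$$

The exploration decisions depend only on the contexts and the coin tosses. Given these decisions, the labels are independent with means $\mu_s$. Each exploration costs at most $1$, so Lemma 2(a) gives $R_T(\mathbf x)\le8\sum_t\mathbb E\ell(\hat r_t)$.

Rounds in $G$ with $\hat r_t\le R_G$ contribute at most $n(G)\ell(R_G)$ to the last sum. Since $\ell(\hat r_t)$ is the conditional probability of exploring, the other rounds in $G$ contribute the expected number of explorations among them. By Lemma 2(b), this is at most $R_G^{-2}$. This proves (7), and the next lemma completes the proof of Theorem 3.

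**Lemma 6.** *Some such partition satisfies $\sum_G\big(R_G^{-2}+n(G)\ell(R_G)\big)\le145\,\Psi(\mathbf x)$.*

*Proof.* Scan $X$ in increasing order of $u$. Select $z$ if it is more than $3u(z)$ away from all previously selected points. Every $y\in X$ then has a selected point $z(y)$ with $u(z(y))\le u(y)$ and $\rho(y,z(y))\le3u(y)$.

For each selected $z$ and $j\ge0$, let
$$G=\{y:z(y)=z,\ 2^ju(z)\le u(y)<2^{j+1}u(z)\},\qquad R_G=12\cdot2^ju(z).$$
Then $\operatorname{diam}G\le R_G\le12u(y)$ for all $y\in G$. It follows that
$$\sum_Gn(G)\ell(R_G)\le144\Psi,\qquad\sum_GR_G^{-2}\le\frac1{108}\sum_zu(z)^{-2}.$$

The balls $B(z,u(z))$ around selected points are disjoint. Every $y$ in such a ball has $u(y)\ge u(z)/2$. Otherwise $z(y)$ would have been selected before $z$, at distance less than $2.5u(z)$ from it. Therefore
$$\sum_zu(z)^{-2}\le\sum_zn(z,u(z))\,\ell(u(z))\le4\Psi.\qquad∎$$

## D PROOF OF THEOREM 4

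Apply Lemma 4 with $\psi=u$, and put $s_i=u(z_i)/2\ge h_i$. By minimality of $u(z_i)$,
$$\omega(h_i)\|\varphi_i\|^2\le\ell(s_i)\,n(z_i,s_i)<s_i^{-2}\le h_i^{-2}.$$
The second part of Lemma 3 gives $R^{\rm lim}(\mathbf x)\gtrsim\sum_i\omega(h_i)\|\varphi_i\|^2\gtrsim\Psi(\mathbf x)/D^2$. ∎

## E PROOFS FOR SECTION 4

### E.1 Proof of Theorem 5

Let $P(\varepsilon)\in[1,\infty]$ be the supremum of the sizes of subsets of $\mathcal X$ with pairwise distances at least $\varepsilon$. For $\varepsilon\le1$, we claim that
$$P(\varepsilon)\ge T\varepsilon^2\ \Rightarrow\ \sup_{\mathbf x}R^{\rm full}\gtrsim T\ell(\varepsilon),\qquad P(\varepsilon)\ge T\varepsilon^2\ell(\varepsilon)\ \Rightarrow\ \sup_{\mathbf x}R^{\rm lim}\gtrsim T\ell(\varepsilon).\tag{8}$$
Indeed, the $T$ rounds can be spread over separated points $z_i$ so that each gets at most $2/\varepsilon^2$ rounds in the first case, and at most $2/(\varepsilon^2\ell(\varepsilon))$ in the second. Then apply Lemma 3 with $\varphi_i=\varepsilon\mathbb I_{\{z_i\}}$ and $h_i=\varepsilon$.

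(i) For each feedback, take the largest $\varepsilon\in\{1,\frac12,\frac14,\dots\}$ satisfying the corresponding hypothesis in (8). If $\varepsilon=1$, the claim follows from $R_T\le T$. Otherwise, $\mathcal X$ splits into $P(2\varepsilon)$ sets of diameter at most $4\varepsilon$.

With limited feedback, $P(2\varepsilon)\lesssim T\varepsilon^2\ell(\varepsilon)$. So (7) gives $R_T\lesssim T\ell(\varepsilon)$, matching (8).

With full feedback, $P(2\varepsilon)<4T\varepsilon^2$. On a set of the partition that receives $n\ge1$ rounds, $\bar r\le\max\{4\varepsilon,n^{-1/2}\}$, and so $\ell(\bar r)\le\ell(4\varepsilon)+\omega(4\varepsilon)/n$. Summing gives $\bar\Phi\lesssim T\ell(\varepsilon)$. Theorem 1, Lemma 5 and (8) then yield $R_T\lesssim\sup_{\mathbf x}R^{\rm full}$.

(ii) For $h\le1$, regular grids show that $P(h)\ge(L/h)^q$, and that $\mathcal X$ splits into $\lceil(L/h)^{1/\beta}\rceil^d\le(2L/h)^q$ sets of diameter at most $h$. Define $\varepsilon_0$ and $\varepsilon_1$ by
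$$(L/\varepsilon_0)^q=T\varepsilon_0^2,\qquad(L/\varepsilon_1)^q=T\varepsilon_1^2\ell(\varepsilon_1).$$
The claimed rates equal $\min\{T,T\ell(\varepsilon_0)\}$ and $\min\{T,T\ell(\varepsilon_1)\}$. The lower bounds follow from (8) at $\varepsilon_0\wedge1$ and $\varepsilon_1\wedge1$.

Each upper bound is trivial if the corresponding $\varepsilon_i$ exceeds $1/2$. Otherwise, for limited feedback, use (7) with $R_G=2\varepsilon_1$. For full feedback, apply Lemma 2(b) at the radii $h_j=2^{j+1}\varepsilon_0<1$, $j\ge0$. Since $q\ge1$,
$$\Phi\le T\ell(2\varepsilon_0)+\sum_j(2L/h_j)^qh_j^{-2}\ell(2h_j)\le T\ell(2\varepsilon_0)+8\,\omega(\varepsilon_0)(L/\varepsilon_0)^q\lesssim T\ell(\varepsilon_0).\qquad∎$$

### E.2 Proof of Theorem 6

Fix $\zeta$ and a cell $Q$, and write $h=h_Q$. We show that the rounds handled by $Q$ have expected regret
$$\lesssim\min\{h^{-2},\ n(Q)\ell(h)\}.\tag{9}$$

*The guess.* Let $Z\ge1$ be the least number such that $|m_Q-\mu_t|\le Zh$ whenever $x_t\in Q$. Set $Z=1$ if $Q$ never receives a guess. Note that $Zh\le1$, and that $Z=1$ at level $0$.

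At higher levels, the parent's exploration rounds are determined as soon as its counter reaches the threshold. Given the history up to then, the guess, if produced, averages $(2h)^{-2}$ independent labels. Their means are within $2h$ of every market value in $Q$. Hoeffding's inequality gives $\mathbb P(Z>2+s)\le2e^{-s^2/2}$, so $\mathbb EZ^3\lesssim1$. We now condition on the history up to the time $Q$ receives its guess.

*Exploitation.* Let $J_t(a)=\nu_t([m_Q-a,m_Q+a])$. Clipping does not change the feedback, almost surely. Averaging over $\eta_t$ shows that the counter's increment has conditional mean
$$e_t=\tfrac12\mathbb E[\delta_tJ_t(\delta_t)]\ge0.$$
We have $J_t(a)\le\min\{2,4Ma\}$, $\mathbb E\Lambda_t=3/2$ and $\mathbb E\Lambda_t^2=3$. So $e_t\le6\ell(h)$. The increment has absolute value at most $1$ and conditional second moment at most $3h^2$.

Both $P_t$ and $\mu_t$ are within $a=\max\{\delta_t,Zh\}$ of $m_Q$. By Lemma 1,
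$$\Delta_t(P_t)\le2aJ_t(a)\le2\delta_tJ_t(\delta_t)+2Zh\,J_t(Zh).$$
Since $\mathbb P(\delta_t\ge Zh)=Z^{-3}$, we also have $Zh\,J_t(Zh)\le2Z^3e_t$. The round therefore costs at most $8Z^3e_t$ in conditional expectation.

The expected sum of $e_t$ over the exploitation rounds of $Q$ equals the expected final value of $c_Q$, which is at most $h^{-2}+1$. This sum is also at most $6n(Q)\ell(h)$. Averaging over $Z$ proves (9) for exploitation.

*Exploration.* Its cost is at most $h^{-2}$, which suffices if $12n(Q)\ell(h)\ge h^{-2}$. Otherwise, the means $e_t$ sum to less than $h^{-2}/2$. Exploration then starts only if the martingale of centered increments reaches $h^{-2}/2$. By Doob's maximal inequality, this has probability at most $12n(Q)h^6$. The expected cost is at most $12n(Q)h^4\le12n(Q)\ell(h)$, which completes the proof of (9).

*Summation.* By (9), $R_T(\mathbf x)\lesssim\mathbb E_\zeta\Gamma$, where $\Gamma=\sum_Q\min\{h_Q^{-2},n(Q)\ell(h_Q)\}$.

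Take the partition of Lemma 6. The expected number of level-$k$ cells meeting $G$ is at most $(1+2^kR_G)^d$, which is at most $e$ when $2^{-k}\ge dR_G$. Since the minimum is subadditive in $n(Q)$,
$$\mathbb E_\zeta\Gamma\le\sum_G\Big(e\sum_{2^{-k}\ge dR_G}4^k+n(G)\sum_{2^{-k}<dR_G}\ell(2^{-k})\Big)\lesssim\sum_G\big(R_G^{-2}+d^2n(G)\ell(R_G)\big)\lesssim d^2\Psi.$$

For the worst case, there are at most $(3L2^k)^d$ cells of level $k$. Taking $\varepsilon_1$ from Appendix E.1 with $q=d$,
$$\Gamma\le\sum_{2^{-k}\ge3\varepsilon_1}4^k(3L2^k)^d+T\sum_{2^{-k}<3\varepsilon_1}\ell(2^{-k})\lesssim\varepsilon_1^{-2}(L/\varepsilon_1)^d+T\ell(\varepsilon_1)=2T\ell(\varepsilon_1).$$
Together with $R_T\le T$, this is the rate in Theorem 5. ∎

### E.3 Proof of Theorem 7

We use the existence of $3$-regular expanders (Hoory et al., 2006). For arbitrarily large $T$, there is a connected $3$-regular graph on $[T]$ such that every real vector $a$ with zero sum satisfies
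$$\sum_ta_t^2\lesssim\sum_{\text{edges }st}(a_s-a_t)^2.$$
Let $\rho$ be $\delta=T^{-1/8}$ times the graph distance, and let $x_t=t$.

A ball of radius $r=\delta\log_2(T)/8$ has at most $3T^{1/8}$ vertices. For large $T$, we have $3T^{1/8}r^2<1$, so every $r_t$ and every $u(x_t)$ exceeds $r$. Hence $\Phi,\Psi\gtrsim T^{3/4}\log^2T$.

Now consider a broker who explores each round independently with probability $\gamma=T^{-1/4}$. Let $\hat Y_s=\tilde V_s/\gamma$ in exploration rounds and $\hat Y_s=0$ otherwise. These variables are independent, with means $\mu_s$ and variances at most $1/\gamma$. When not exploring in a round $t\ge2$, the broker posts the average of $\hat Y_1,\dots,\hat Y_{t-1}$, clipped to $[0,1]$.

Put $a_t=\mu_t-\frac1T\sum_s\mu_s$. Expansion gives $\sum_ta_t^2\lesssim T\delta^2$. Hardy's inequality gives $\sum_t\big(\frac1t\sum_{s\le t}a_s\big)^2\le4\sum_ta_t^2$. So the squared biases of the unclipped averages sum to $O(T\delta^2)$. By Lemma 1 with $M=2$,
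$$R^{\rm lim}(\mathbf x)\lesssim1+\gamma T+T\delta^2+\gamma^{-1}\log T\lesssim T^{3/4}.$$

Full feedback determines limited feedback, so $R^{\rm full}\le R^{\rm lim}$. Since $D\le1+\log_2T$, the stated inequality follows. Finally, Theorem 4 forces $D\gtrsim\log T$, so $D$ is unbounded. ∎
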